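# Factoring Reward-Predictive Representations of Noisy Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-predictive clustering compresses an agent's observations into finitely many latent states. The result is conjunctive: every relevant combination of the task's variables receives its own index, and the variables themselves are lost. This article shows how to recover them from the latent transition table. Suppose that every latent state is the unique most likely outcome of some transition distribution with full support. We prove that there is then a unique finest way to write the latent state as a tuple of variables whose next values are conditionally independent. We compute it deterministically, in time polynomial in the size of the table. Each variable may depend on the entire previous state, and no interventions, sparsity or genericity are required. The result extends to a weaker geometric condition, and to tables estimated from polynomially many visits to each latent state-action pair. It also extends to tasks with zero probabilities, for factorizations that respect a given connected neighbour relation. Without that restriction, deciding whether such a task factors is NP-complete.

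## 1 Introduction

A reinforcement-learning (RL) agent can re-use only the structure that its representation makes visible. One kind of structure is equivalence: many observations have the same consequences and can be treated alike. Another is composition: a state consists of variables, and what is learned about one variable applies across many settings of the others. Factored RL algorithms obtain exponential savings from composition (Kearns & Koller, 1999; Guestrin et al., 2003; Strehl et al., 2007), but they must be given the variables.

Lehnert, Frank and Littman (2022) address equivalence. On images of a combination lock with two relevant dials, their clustering algorithm finds exactly 100 latent states. They point out that this representation is *conjunctive*, since nothing in it says that the 100 states are the settings of two dials. They leave the extraction of a factored representation as an open problem.

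There are two obstacles. The variables might not be well defined, because one table can fit incompatible sets of variables. Even if they are well defined, there are exponentially many ways to arrange unlabelled states in a grid.

In this article, we remove both obstacles under an *exposure* assumption. In its simplest form, it asks that each latent state be the unique most likely outcome of some transition distribution with full support. Every factorization of such a task is obtained by grouping the variables of a single finest one. Our algorithm takes a correct reward-predictive clustering as given and finds this factorization in time polynomial in the size of the latent transition table.

We first define factored representations using an example, and then present the algorithm and its guarantee, including a version for sparse transitions. We next treat estimated tables and show what fails without the assumptions. The appendices contain the proofs.

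## 2 Factored reward-predictive representations

Consider a lock with two slippery dials of ten digits each. An action may turn a dial, swap the two digits, or wait. Each dial most likely lands on its intended digit but can land on any other. The dials slip independently, with probabilities that may depend on both current digits. A conjunctive representation uses a one-hot vector of length 100. A factored representation concatenates two one-hot vectors of length 10.

Formally, consider a Markov decision process (MDP) with a finite action set $\mathcal A$ and a clustering of its states into a set $Z$ of $N\ge2$ latent states. We assume that expected rewards and next-cluster probabilities depend on a state only through its cluster. This is the bisimulation property (Givan et al., 2003), which reward-predictive clustering attains with exact predictions. We call each latent transition distribution $p(\cdot\mid y,a)$ a *row*.

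A *coordinate system* is a bijection $\alpha=(\alpha_1,\dots,\alpha_k):Z\to Z_1\times\dots\times Z_k$ with all $|Z_i|\ge2$. It is a *factorization* if every row is the product of its marginals:

$$
p(z\mid y,a)=\prod_{i=1}^k p_i(\alpha_i(z)\mid y,a). \tag{1}
$$

Equation (1) describes a factored MDP whose variables may have arbitrary parents in the previous time step. Because $\alpha$ is a bijection, the factored representation is still reward-predictive. The trivial factorization, with $k=1$, always exists.

For $I\subseteq\{1,\dots,k\}$, write $\alpha_I=(\alpha_i)_{i\in I}$. A *grouping* of $\alpha$ is obtained by partitioning the indices into blocks, using $\alpha_I$ as one variable for each block $I$, and possibly renaming values. A factorization is the *finest* in a family if every member of the family is a grouping of it. It is then unique up to the order of its variables and the names of their values.

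To cover sparse transitions, we allow a *neighbour relation* $\sim$ on $Z$ that is reflexive, symmetric and connected. Write $\Gamma(z)=\{t:t\sim z\}$. A coordinate system *respects* $\sim$ if there are relations $\sim_i$ such that

$$
z\sim t\iff \alpha_i(z)\sim_i\alpha_i(t)\ \text{ for all } i .
$$

Two choices are of particular interest.

- **The complete relation** makes all states neighbours. Every coordinate system respects it.
- **The slip relation** of a waiting action sets $z\sim t$ when each state can follow the other under that action. A factorization respects it whenever the *possible* next values of each variable depend only on that variable. Their probabilities may still depend on the whole state.

### 2.1 Identifying variables from transition noise

For continuous variables, nonlinear independent component analysis derives identifiability from conditional independence and sufficient variation among the conditional distributions (Hyvärinen & Morioka, 2016; Hyvärinen et al., 2019; Khemakhem et al., 2020). Related results use sparse mechanisms or sparse action effects (Lachapelle et al., 2022; Rodriguez-Sanchez et al., 2025). These theorems concern smooth mixing maps. Here the mixing map is an arbitrary relabelling of a finite set.

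For discrete variables, existing guarantees exploit structured observations, in which different measurements depend on different subsets of the variables (Misra et al., 2021; Kivva et al., 2021; Zhang et al., 2026). A cluster index has no such structure.

We retain one idea from this literature: logarithms turn Equation (1) into a sum. The geometry of these sums will determine the variables.

## 3 Factoring by linking and sweeping

The algorithm receives the latent transition table and a neighbour relation. It converts log-probabilities into costs, finds candidate variables from these costs, and tests groupings of the candidates.

### 3.1 From transitions to costs

**Assumption 1 (Exposure).** There are $p_0,\Delta\in(0,1]$ with the following property. For each $z\in Z$ there are rows $q_1,\dots,q_m$, each at least $p_0$ on $\Gamma(z)$, and real weights with $\sum_j|w_j|\le1$, such that

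$$
\sum_j w_j\log q_j(z)\ \ge\ \sum_j w_j\log q_j(t)+\Delta\qquad\text{for all }t\in\Gamma(z)\setminus\{z\}. \tag{2}
$$

A single row suffices if it is positive on $\Gamma(z)$ and has $z$ as its unique most likely outcome. The slippery lock therefore satisfies the assumption with the complete relation. If a waiting dial can slip only one digit in either direction, the assumption holds with the slip relation.

Rescaling the gaps in (2) gives each state $z$ a cost function that vanishes only at $z$. A *cost matrix* on a finite set $Y$, with integer bound $B$, is a matrix $D$ such that

$$
D(z,z)=0,\qquad 1\le D(z,t)\le B\quad(z\ne t).
$$

Let $x_t=D(\cdot,t)$ be column $t$, and let $e_t$ be the one-hot vector of $t$. Norms without a subscript are maximum norms.

A *split* is a bijection $\sigma=(\sigma_1,\sigma_2)$ from $Y$ to a product of two sets, either of which may be a singleton. The *hybrid* $s\diamond t$ is the state with the first coordinate of $s$ and the second coordinate of $t$. The split is *$\varepsilon$-additive* if

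$$
\|x_s+x_t-x_{s\diamond t}-x_{t\diamond s}\|\le\varepsilon\qquad\text{for all }s,t. \tag{3}
$$

Independent variables thus produce parallelograms among the columns. The difficulty is that parallelograms can also occur by coincidence, or within a single variable.

### 3.2 From costs to variables

For $2\le|Y|\le N$, set

$$
J=240B^2N^7,\qquad \varepsilon=J^{-2}N^{-4}. \tag{4}
$$

The *skeleton* is the graph on $Y$ that joins $s\ne t$ unless there are $u,v\notin\{s,t\}$ with $\|x_s+x_t-x_u-x_v\|\le\varepsilon$.

A *three-walk* is a walk $s_0s_1s_2s_3$ in the skeleton with $s_0\ne s_2$ and $s_1\ne s_3$. Its steps are $v_i=x_{s_i}-x_{s_{i-1}}$. It is *flat* if $\|\sum_ic_iv_i\|\le\frac12\|c\|$ for some nonzero $c\in\mathbb R^3$.

For a set $C$ of edges and a walk $W$, let $\omega_C(W)$ be the sum of $x_v-x_u$ over the steps $u\to v$ of $W$ that use an edge in $C$.

**Algorithm 1: Coordinates from a cost matrix**

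1. **Link.** For every three-walk with $\|v_1+v_3\|\le\varepsilon$, link its first and third edges. For every other flat three-walk, link all three edges. The links generate equivalence classes of edges.
2. **Sweep.** Fix a base state $o$ and compute the small perturbation $\xi$ of Lemma 5. For each $s$, move $\lambda$ from $e_o$ to $e_s$ in $J$ equal steps and track the state $t$ minimizing $\langle\lambda+\xi,x_t\rangle$. Join successive minimizers by skeleton paths of near-minimizers, as specified in Appendix B. This gives a walk $W_s$ from $o$ to $s$.
3. **Cluster.** For each class $C$, let $\psi_C(s)=\omega_C(W_s)$. Join $s$ and $t$ when $\|\psi_C(s)-\psi_C(t)\|\le N^{-3}$, and let $g_C(s)$ be the connected component of $s$.
4. **Combine.** Bundle the clusterings $g_C$ into the smallest groups whose values vary freely of one another (Lemma 1). Return the nonconstant groups as coordinates.

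With sparse transitions, costs are available only between neighbours. We therefore run Algorithm 1 on *patches*

$$
K(u,v)=\bigcap_{y\in\Gamma(u)\cap\Gamma(v)}\Gamma(y)\qquad(u\sim v,\ u\ne v)
$$

and glue the results. For the complete relation, the only patch is $Z$.

**Algorithm 2: Factoring a latent task**

*Input:* a rational transition table $\hat p$, an error bound $\zeta\ge0$, the relation $\sim$, and rational $p_0,\Delta$.

1. Compute costs $d_z(t)$ for $t\in\Gamma(z)$ by linear programming (Lemma 6).
2. Run Algorithm 1 on each patch $K$. For a pair $e$ of states in $K$, let $I_K(e)$ be the set of patch coordinates on which they differ.
3. Let $E$ contain the pairs with $|I_K(e)|=1$ in some patch. Close $E$ under the following rule: if $e\in E$ and $I_K(e')=I_K(e)$ in some patch, add $e'$.
4. Run Algorithm 1 on the distance matrix of the graph $(Z,E)$, obtaining coordinates $\alpha_1,\dots,\alpha_k$.
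5. Accept each $I$ for which $(\alpha_I,\alpha_{I^c})$ respects $\sim$ and every row of $\hat p$ is within $3N\zeta$, in $\ell_1$, of the product of its two marginals.
6. Group coordinates that no accepted set separates, and return the result.

### 3.3 Recovery of the finest factorization

The analysis of Algorithm 1 rests on two properties.

1. In every $\varepsilon$-additive split, each clustering $g_C$ depends on only one side.
2. Together, the clusterings distinguish all states.

For the first property, suppose that $s$ and $t$ agree on one side of a split. A sweep from $s$ to $t$ never changes that side, because both cost functions prefer the same value for it. This sweep and the walks $W_s,W_t$ bound a triangle of weights. Inside the triangle, near-ties are essentially two-dimensional, and the linking rule makes each class sum to nearly zero around them. Hence $\psi_C(s)\approx\psi_C(t)$ for the classes on the shared side. The second property follows from $\sum_C\psi_C(s)=x_s-x_o$.

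**Theorem 1 (Cost matrices).** For every cost matrix, Algorithm 1 returns a coordinate system of which every $\varepsilon$-additive split is a grouping, with $\varepsilon$ as in (4). On rational input, it runs in deterministic time polynomial in $N$, $\log B$ and the input length.

**Theorem 2 (Finest factorization).** Under Assumption 1, the factorizations that respect $\sim$ have a finest member. Given the exact rational table and $\zeta=0$, Algorithm 2 returns it in deterministic time polynomial in the input length. For the complete relation, it is the finest among all factorizations.

When each state is exposed by a single row, suitable $p_0$ and $\Delta$ of polynomial bit length can be read from the table. The running time is then polynomial in the size of the table alone.

Theorems 1 and 2 are proved in Appendices B and C.

## 4 Learning factored representations

We now consider tables estimated from trajectories. We then examine the limits of the guarantee and the re-use of the recovered variables.

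### 4.1 Factoring with estimation errors

Let $B=\lceil(2/\Delta)\log(8/p_0)\rceil$. The *defect* of a split is the largest $\ell_1$ distance between a true row and the product of its two marginals.

**Theorem 3 (Estimated tables).** Suppose that Assumption 1 holds and that every entry of $\hat p$ is within $\zeta$ of its true value. Let $\alpha^*$ be the finest factorization that respects $\sim$.

**(a)** If $\zeta\le2^{-22}p_0\Delta/(B^4N^{18})$, Algorithm 2 returns, in polynomial time, a coordinate system that respects $\sim$ and has $\alpha^*$ as a grouping. In this system, every true row is within $6N\zeta\log_2N$, in $\ell_1$, of the product of its marginals. The output equals $\alpha^*$ if no split respecting $\sim$ has a defect in $(0,6N\zeta]$.

**(b)** Suppose that all positive transition probabilities are at least $p_0$. Suppose also that, for every row $q$ and all $s,t,u,v$ in its support,

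$$
\left|\log\frac{q(s)q(t)}{q(u)q(v)}\right|\in\{0\}\cup[\Delta,\infty). \tag{5}
$$

Then $\alpha^*$ can be computed in polynomial time whenever $\zeta\le p_0\Delta/128$.

Part (a) needs no separation between true and near parallelograms, at the price of a large exponent. With the separation (5), the required accuracy depends only on $p_0$ and $\Delta$.

Because the clustering is a bisimulation, successive visits to a latent state-action pair give independent draws from its row, whatever policy collected the data. Estimate each row from its first

$$
n=\left\lceil\frac{\log(2N^2|\mathcal A|/\delta)}{2\zeta^2}\right\rceil
$$

visits. By Hoeffding's inequality and a union bound, the probability that all pairs are visited $n$ times and yet some entry has error above $\zeta$ is at most $\delta$.

### 4.2 Limits of factoring

Exposure cannot simply be omitted, even for a positive, invertible transition matrix. Let $Z=\{0,\dots,5\}$, take one action, and set $p(z\mid y)\propto(y+2)^z$. With $i\in\{0,1,2\}$ and $j\in\{0,1\}$, both $z=2i+j$ and $z=i+3j$ define factorizations. They are different, and neither can be refined. This is the classical nonuniqueness of factoring $1+x+\dots+x^5$ with nonnegative integer coefficients (see Margara, 2022).

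For sparse tasks, the restriction to factorizations that respect $\sim$ also matters.

**Theorem 4 (Hardness).** It is NP-complete to decide whether a rational transition table has a factorization with at least two variables. This holds even with one action, when every state is the unique most likely outcome of its own row and the slip relation is connected.

These instances satisfy Assumption 1 with their slip relation. Giving their states distinct rewards makes them maximally compressed. Appendix D contains the proof.

### 4.3 Re-using the variables

If a training task satisfies Assumption 1, any factorization that respects $\sim$ and is shared with a test task is a grouping of the recovered variables. The next result, proved in Appendix D, shows that the recovered variables are typically the ones that generated the task.

**Proposition 1.** Consider a factored latent task in which, for some action, each variable is among its own parents. For Lebesgue-almost every choice of that action's conditional probability tables, Assumption 1 holds with the complete relation, and the generating variables form the finest factorization.

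Suppose that a test task uses the same $k$ variables, each with at most $q$ values and $d$ parents. Its transitions are described by at most $k|\mathcal A|q^{d+1}$ numbers, whereas a conjunctive table has $|\mathcal A|N^2$ entries. Structure-learning methods such as that of Strehl et al. (2007) then apply, even if the test task has different parents and probabilities.

## 5 Discussion

Our results are related to unique factorization of graphs. Connected graphs factor uniquely under the Cartesian product (Sabidussi, 1960; Vizing, 1963) and the strong product (McKenzie, 1971). Both factorizations are computable in polynomial time (Feigenbaum et al., 1985; Feigenbaum & Schäffer, 1992). The ideas of building a skeleton and linking opposite sides of squares come from this literature, and gluing local factorizations appears in Hellmuth (2011). Distances in a Cartesian product have the form $\sum_iD_i(z_i,t_i)$. Theorem 1 permits $\sum_iD_i(z,t_i)$, in which every term depends on the whole of $z$. This is what allows the variables to interact.

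The closest geometric work concerns Minkowski sums of polytopes. Shephard (1963) described summands through edge vectors. Padrol and Poullot (2025) develop edge dependencies and prove unique decomposability for sums of indecomposable polytopes in "parallelogramic position". Our class sums follow this approach, and Lemma 2 derives a quantitative condition of a similar kind from exposure. Our factors need not be Minkowski-indecomposable, however, and our algorithm tolerates perturbations that destroy the parallelogram faces.

Several limits remain. The algorithm starts from a correct conjunctive clustering, so its cost is polynomial in the number of latent states, which can be exponential in the number of variables. Every combination of variable values must be a latent state. Without exposure, factoring even one positive row is a multiplicative form of the multiset decomposition problem left open by Margara (2022).

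Finally, Equation (1) is uninformative in a deterministic task, where every coordinate system satisfies it. Theorem 1 can still be used with another additive cost. For a lock whose dials turn separately, the number of moves between two settings is such a cost.

## 6 Conclusion

When every latent state is exposed, a conjunctive representation determines a unique finest set of conditionally independent variables, among those that respect the chosen neighbour relation. For the complete relation, this covers all factorizations. The variables can be computed in time polynomial in the size of the latent table, and the computation tolerates inverse-polynomial estimation errors.

## References

- Bang, T. (1951). A solution of the "plank problem". *Proc. AMS*.
- Feigenbaum, J., Hershberger, J., & Schäffer, A. (1985). A polynomial time algorithm for finding the prime factors of Cartesian-product graphs. *Discrete Appl. Math.*
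- Feigenbaum, J., & Schäffer, A. (1992). Finding the prime factors of strong direct product graphs in polynomial time. *Discrete Math.*
- Garey, M., & Johnson, D. (1979). *Computers and Intractability*. Freeman.
- Givan, R., Dean, T., & Greig, M. (2003). Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*.
- Guestrin, C., Koller, D., Parr, R., & Venkataraman, S. (2003). Efficient solution algorithms for factored MDPs. *JAIR*.
- Hellmuth, M. (2011). A local prime factor decomposition algorithm. *Discrete Math.*
- Hyvärinen, A., & Morioka, H. (2016). Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*.
- Hyvärinen, A., Sasaki, H., & Turner, R. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*.
- Kearns, M., & Koller, D. (1999). Efficient reinforcement learning in factored MDPs. *IJCAI*.
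- Khemakhem, I., Kingma, D., Monti, R., & Hyvärinen, A. (2020). Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*.
- Kivva, B., Rajendran, G., Ravikumar, P., & Aragam, B. (2021). Learning latent causal graphs via mixture oracles. *NeurIPS*.
- Lachapelle, S., et al. (2022). Disentanglement via mechanism sparsity regularization. *CLeaR*.
- Lehnert, L., Frank, M. J., & Littman, M. L. (2022). Reward-predictive clustering. arXiv:2211.03281.
- Margara, L. (2022). A heuristic technique for decomposing multisets of non-negative integers according to the Minkowski sum. arXiv:2208.00458.
- McKenzie, R. (1971). Cardinal multiplication of structures with a reflexive relation. *Fund. Math.*
- Misra, D., Liu, Q., Jin, C., & Langford, J. (2021). Provable rich observation reinforcement learning with combinatorial latent states. *ICLR*.
- Olteanu, D., Koch, C., & Antova, L. (2008). World-set decompositions: Expressiveness and efficient algorithms. *Theor. Comput. Sci.*
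- Padrol, A., & Poullot, G. (2025). The graph of implicit edge dependencies for indecomposability and beyond. arXiv:2512.05307.
- Rodriguez-Sanchez, R., Allen, C., & Konidaris, G. (2025). From pixels to factors: Learning independently controllable state variables for reinforcement learning. arXiv:2510.02484.
- Sabidussi, G. (1960). Graph multiplication. *Math. Z.*
- Shephard, G. C. (1963). Decomposable convex polyhedra. *Mathematika*.
- Strehl, A., Diuk, C., & Littman, M. (2007). Efficient structure learning in factored-state MDPs. *AAAI*.
- Vizing, V. G. (1963). The Cartesian product of graphs. *Vyčisl. Sistemy*.
- Zhang, W., Wang, Y., & Gu, Y. (2026). Discrete causal representation learning. arXiv:2603.25017.

## Appendix A: Combining clusterings

**Definition 1 (Cut).** Let $g_1,\dots,g_r$ be functions on a finite set. A set $I$ of indices is a *cut* if, for all elements $s,t$, some element agrees with $s$ on the functions in $I$ and with $t$ on all the others. Such an element is an *$I$-hybrid* of $(s,t)$.

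The following decomposition of a relation is known (Olteanu et al., 2008). We include a proof.

**Lemma 1 (Cuts).** The cuts form a Boolean algebra whose atoms can be computed in polynomial time. For any partition of the indices into cuts, the image of $(g_1,\dots,g_r)$ is the product of its projections onto those cuts.

*Proof.* Exchanging $s$ and $t$ gives closure under complements. Let $I$ and $K$ be cuts, and let $w$ be an $I$-hybrid of $(s,t)$. A $K$-hybrid of $(w,t)$ is an $(I\cap K)$-hybrid of $(s,t)$, which gives closure under intersections. The product statement follows by changing one cut at a time.

To compute the atoms, add the functions one at a time. A new atom $K$ that omits the newest index is also an old cut. If $I\subseteq K$ is an old atom, take an old $I$-hybrid $w$ of $(s,t)$ and then a new $K$-hybrid of $(w,t)$. This shows that $I$ is a new cut, so $I=K$.

The new atoms are therefore the old atoms that remain cuts, together with one atom containing all remaining indices. Each cut test is a search over triples of elements. ∎

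## Appendix B: Proof of Theorem 1

Fix a cost matrix and the parameters (4). In an $\varepsilon$-additive split, each skeleton edge changes exactly one coordinate, since otherwise the two hybrids of its endpoints would exclude it. Call that coordinate the *colour* of the edge.

**Lemma 2 (Links preserve colour).** In every $\varepsilon$-additive split, linked edges have the same colour.

*Proof.* It suffices to consider a three-walk that uses both colours. By symmetry, assume that two edges have colour 1. The first coordinate takes successive values $a_0,a_1,a_2$, and the second takes values $b_0,b_1$. Write $x(a,b)$ for the column of the state $(a,b)$.

Suppose that $a_0=a_2$. The colour-1 edges cannot be consecutive, since the walk would then backtrack. They are the first and third edges, and (3) gives $\|v_1+v_3\|\le\varepsilon$. This walk links only these two edges.

Otherwise $a_0,a_1,a_2$ are distinct. We show that

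$$
\Big\|\sum_ic_iv_i\Big\|\ge(1-3\varepsilon)\|c\|\qquad\text{for all }c. \tag{6}
$$

The walk is then not flat and has $\|v_1+v_3\|>\varepsilon$, so it creates no link.

Let $c',c''$ be the coefficients of the colour-1 edges, in order, and let $\nu$ be the remaining coefficient. Put

$$
(\mu_0,\mu_1,\mu_2)=(-c',\ c'-c'',\ c'').
$$

These numbers sum to zero. After negating $c$ if necessary, there is an index $j$ such that the other two are nonnegative. Their sum is $\max_l|\mu_l|\ge\max(|c'|,|c''|)$.

Let $(b,b')=(b_0,b_1)$ if $\nu\ge0$, and $(b,b')=(b_1,b_0)$ otherwise. Applying (3) to each edge shows that $\sum_ic_iv_i$ is within $3\varepsilon\|c\|$ of

$$
\sum_l\mu_l\,x(a_l,b)+|\nu|\big(x(a_j,b')-x(a_j,b)\big).
$$

In the entry indexed by the state $(a_j,b)$, the column $x(a_j,b)$ is zero and every other column is at least one. This entry is therefore at least $\sum_{l\ne j}\mu_l+|\nu|\ge\|c\|$, which proves (6). ∎

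**Lemma 3 (Flat cycles).** Let $W$ be a closed skeleton walk of length at most $3N$. If every three-walk on its states is flat, then $\|\omega_C(W)\|\le N\varepsilon$ for each class $C$.

*Proof.* Cancel backtracking steps cyclically, which changes no class sum. If anything remains, write its steps as $v_1,\dots,v_\ell$, with cyclic indices. Every three consecutive steps form a flat three-walk, so edge $i$ is linked to edge $i+2$.

If $\ell$ is odd, or some three consecutive edges are all linked, then all edges lie in one class. Every class sum is then zero, because the walk is closed.

Otherwise $\ell$ is even and $\|v_i+v_{i+2}\|\le\varepsilon$ for all $i$. The sum of the even steps is

$$
S=\tfrac12\sum_{i\text{ even}}(v_i+v_{i+2}),
$$

so $\|S\|\le\ell\varepsilon/4\le N\varepsilon$. The odd steps sum to $-S$. Every class sum is $0$, $S$ or $-S$. ∎

**Definition 2 (Excess).** The *excess* of a state $t$ at $\theta\in\mathbb R^Y$ is $h_\theta(t)=\langle\theta,x_t\rangle-\min_u\langle\theta,x_u\rangle$.

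**Lemma 4 (Descent).** Let $\|\theta\|_1\le2$ and $h_\theta(s)=0$. Every state $t$ is joined to $s$ by a simple skeleton path whose states have excess at most $h_\theta(t)+7B^2\varepsilon$.

*Proof.* We first show that each $w\ne s$ has skeleton neighbours $u_1,\dots,u_m$, possibly repeated, with $m\le2B$ and

$$
\Big\|x_s-x_w-\sum_{j=1}^m(x_{u_j}-x_w)\Big\|\le(m-1)\varepsilon. \tag{7}
$$

Start with the list $(s)$. If an entry is not adjacent to $w$, replace it by the two states that exclude this edge from the skeleton. This preserves (7), and all entries remain different from $w$. Entry $w$ of (7) gives $m\le B+(m-1)\varepsilon$, so $m\le2B$. The process therefore stops.

Now put $\kappa=7B\varepsilon\le1$ and define

$$
F(w)=\langle\theta+\kappa e_s,\ x_w-x_s\rangle=h_\theta(w)+\kappa D(s,w).
$$

For $w\ne s$ we have $F(w)\ge\kappa$. Since $\|\theta+\kappa e_s\|_1\le3$, inequality (7) gives

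$$
\sum_j\big(F(u_j)-F(w)\big)\le-F(w)+6B\varepsilon<0 .
$$

Thus every $w\ne s$ has a neighbour with smaller $F$. Descending from $t$ reaches $s$, and every state on the way has excess at most $F(t)\le h_\theta(t)+\kappa B$. ∎

**Lemma 5 (Perturbation).** Let $\eta=5B/J$. One can compute in polynomial time a vector $\xi$ with $\|\xi\|_1\le1/(4B)$ and the following property. For all $s,t$ and all $\lambda\in\operatorname{conv}\{e_o,e_s,e_t\}$, every three-walk whose states have excess at most $\eta$ at $\lambda+\xi$ is flat.

*Proof.* The steps of a non-flat three-walk are linearly independent. For each such walk and each pair $s,t$, we can therefore choose $u=\sum_ic_iv_i$ with

$$
u(o)=u(s)=u(t),\qquad\|u\|=1 .
$$

Non-flatness gives $\|c\|_1<6$. If the states of the walk had excess at most $\eta$ at $\lambda+\xi$, then

$$
|\langle e_o+\xi,u\rangle|=|\langle\lambda+\xi,u\rangle|\le6\eta .
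$$

List these vectors as $u_1,\dots,u_m$, where $m\le N^6$, and put $r=12\eta$. It suffices to achieve $|\langle e_o+\xi,u_j\rangle|>r/2$ for all $j$.

We use the sign argument of Bang (1951). Let $\xi=r\sum_j\tau_ju_j$ with signs $\tau_j\in\{\pm1\}$. For any signs, $\|\xi\|_1\le rmN\le1/(4B)$. While some $j$ violates the requirement, flip $\tau_j$. Each flip increases

$$
\Phi=\xi(o)+\tfrac12\|\xi\|_2^2
$$

by $2r^2\|u_j\|_2^2-2r\tau_j\langle e_o+\xi,u_j\rangle\ge r^2$, where $\tau_j$ and $\xi$ are taken before the flip.

Any index that is ever flipped satisfies $|u_j(o)|\le r/2+rmN$. The net change in $\xi(o)$ is thus at most $3r^2m^2N$. Also $\|\xi\|_2^2\le r^2m^2N$ throughout. Hence the process ends after at most $4m^2N$ flips. ∎

**The sweep paths.** Let $\operatorname{opt}(\lambda)$ be the state minimizing $\langle\lambda+\xi,x_t\rangle$, with ties broken in a fixed order. The bound on $\xi$ gives $\operatorname{opt}(e_s)=s$.

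Call probability vectors $\lambda,\lambda'$ *adjacent* if $\lambda-\lambda'=(e_a-e_b)/J$ for some states $a,b$. The excess of any state at $\lambda+\xi$ and at $\lambda'+\xi$ then differs by at most $2B/J$. Since $7B^2\varepsilon\le B/J$, Lemma 4 gives a simple path between $\operatorname{opt}(\lambda)$ and $\operatorname{opt}(\lambda')$ whose states have excess at most $3B/J$ at $\lambda+\xi$. Breadth-first search finds one. The path is empty if the minimizers coincide.

The walk $W_s$ concatenates these paths along the segment from $e_o$ to $e_s$. The walk $W_o$ is empty.

**Proof of Theorem 1.** Fix an $\varepsilon$-additive split $\sigma$. By Lemma 2, each class has a colour.

*Each clustering depends on one side.* Let $C$ have colour 1, and let $s\ne t$ satisfy $\sigma_1(s)=\sigma_1(t)$. Consider a state $w$ with a different first coordinate, and put $w'=s\diamond w=t\diamond w$. For $z\in\{s,t\}$, entry $z$ of (3) gives

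$$
D(z,w)\ge D(z,w')+D(z,w\diamond z)-\varepsilon\ge D(z,w')+1-\varepsilon .
$$

For every $\lambda$ on the segment from $e_s$ to $e_t$, the excess of $w$ at $\lambda+\xi$ is therefore at least $3/4-\varepsilon>\eta$. Any sweep $W$ along this segment keeps the first coordinate fixed, so $\omega_C(W)=0$. If $o\in\{s,t\}$, this already gives $\psi_C(s)=\psi_C(t)$.

Otherwise, subdivide $\operatorname{conv}\{e_o,e_s,e_t\}$ into $J^2$ triangles with pairwise adjacent corners. Assign a path as above to each side, using the algorithm's paths on the two segments that start at $e_o$.

The boundary of a small triangle gives a closed walk of length at most $3N$. At any one of its corners, all states of this walk have excess at most $3B/J+2B/J=\eta$. By Lemmas 5 and 3, its class sum has norm at most $N\varepsilon$.

Orient the small triangles consistently and add their class sums. Interior paths cancel, and the side from $s$ to $t$ contributes zero. Hence

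$$
\|\psi_C(s)-\psi_C(t)\|\le J^2N\varepsilon=N^{-3},
$$

so $g_C(s)=g_C(t)$. Thus $g_C$ is a function of $\sigma_1$. The argument for colour 2 is symmetric.

*The clusterings distinguish all states.* There are at most $N^2/2$ classes, and $g_C(s)=g_C(t)$ implies $\|\psi_C(s)-\psi_C(t)\|\le N^{-2}$. If $s$ and $t$ agree in every clustering, then $\sum_C\psi_C(s)=x_s-x_o$ gives $\|x_s-x_t\|\le1/2$. Distinct columns are at distance at least one, so $s=t$. By Lemma 1, the output is a coordinate system.

*The split is a grouping.* Let $I$ be the set of colour-1 classes. The hybrids of $\sigma$ show that $I$ is a cut, so it is a union of atoms. If $s$ and $t$ agree on $I$, then $s\diamond t$ and $t$ agree in every clustering and are equal. Thus $\sigma_1(s)=\sigma_1(t)$. The clusterings in $I$ therefore induce exactly the partition of $\sigma_1$. Likewise, the others induce that of $\sigma_2$.

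*Running time.* Flatness is decided by three linear programs, each fixing one $c_i=1$ and bounding the other coefficients in $[-1,1]$. Along a sweep, the steps at which a given state is selected form an interval. There are thus fewer than $N$ changes of minimizer, and binary search finds each with $O(\log J)$ evaluations. All other steps are polynomial by inspection or by Lemmas 1 and 5. ∎

## Appendix C: Proofs of Theorems 2 and 3

Call a split of $Z$ *valid* if it respects $\sim$ and has defect zero. A *rectangle* is a subset that is a product in the coordinates of the split. In a valid split, each $\Gamma(z)$ is a rectangle. Take $B$ from Section 4.1 and $\varepsilon$ from (4). The bound in Theorem 3(a) implies $\zeta\le p_0\Delta\varepsilon/64$.

**Lemma 6 (Local costs).** Under the hypotheses of Theorem 3(a), one can compute in polynomial time functions $d_z$ on $\Gamma(z)$, with $d_z(z)=0$ and all other values in $[1,B]$, such that

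$$
|d_z(s)+d_z(t)-d_z(s\diamond t)-d_z(t\diamond s)|\le\varepsilon
$$

for every valid split and all $s,t\in\Gamma(z)$.

*Proof.* Keep the rows whose estimates are at least $p_0/2$ on $\Gamma(z)$. They include the rows in Assumption 1, and their true versions $q_j$ are at least $p_0/4$ on $\Gamma(z)$. The logarithms of their estimates have error at most $4\zeta/p_0\le\varepsilon\Delta/16$. We can therefore compute rationals $\ell_j(t)$ within $\varepsilon\Delta/8$ of $\log q_j(t)$.

Use linear programming to find weights with $\sum_j|w_j|\le1$ such that

$$
d_z(t):=\frac2\Delta\sum_jw_j\big(\ell_j(z)-\ell_j(t)\big)\ge1\qquad\text{for }t\in\Gamma(z)\setminus\{z\}.
$$

The weights in (2) are feasible. Every solution satisfies $d_z(t)\le(2/\Delta)(\log(4/p_0)+1/4)\le B$.

In a valid split, each $\log q_j$ is exactly additive on $\Gamma(z)$. The four approximation errors contribute at most $4\cdot(2/\Delta)\cdot\varepsilon\Delta/8=\varepsilon$. ∎

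**Lemma 7 (Gluing).** Given costs as in Lemma 6, every valid split is a grouping of the coordinates found in step 4 of Algorithm 2.

*Proof.* A patch $K(u,v)$ contains $u$ and $v$. It is contained in $\Gamma(u)\cap\Gamma(v)$, because this set contains $u$ and $v$. Any two states in the patch are therefore neighbours, and the local costs define a cost matrix on it.

Fix a valid split. A patch is an intersection of rectangles, so it is a rectangle. The restricted split is $\varepsilon$-additive. By Theorem 1, the patch coordinates divide into two groups, equivalent to $\sigma_1$ and $\sigma_2$ respectively. We use three consequences.

1. *Each pair in $E$ changes exactly one side.* This is true of the initial pairs, and the closure rule preserves it.

2. *Each level set of $\sigma_1$ or $\sigma_2$ is connected by pairs in $E$.* The relations $\sim_1$ and $\sim_2$ inherit reflexivity, symmetry and connectedness from $\sim$. A level set is therefore connected under $\sim$. Two neighbours in it can be joined within their patch by changing their differing patch coordinates one at a time. This path stays in the level set.

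3. *Pairs in $E$ can be translated.* Suppose that $\{(a,b),(a',b)\}$ and $\{(a,b),(a,b')\}$ are in $E$. Both are pairs of neighbours, so $(a',b)\sim(a,b')$. The patch of these last two states contains all four corners. In it, $\{(a,b'),(a',b')\}$ differs in the same coordinates as $\{(a,b),(a',b)\}$, so it belongs to $E$. The same holds with the sides exchanged.

By the second and third statements, whether $\{(a,b),(a',b)\}$ belongs to $E$ does not depend on $b$, and similarly for the other side. Thus $(Z,E)$ is the Cartesian product of two connected graphs along the split. The trivial split is always valid, so $(Z,E)$ is always connected.

Distances in a Cartesian product are sums of distances in the factors. The distance matrix is therefore a cost matrix with bound $N$, for which every valid split is $0$-additive. Theorem 1 completes the proof. ∎

**Proof of Theorems 2 and 3(a).** Each estimated row is within $N\zeta$ of the true row in $\ell_1$. The corresponding products of two marginals are within $2N\zeta$. Hence every valid split is accepted, and every accepted split has defect at most $6N\zeta$. There are $2^k\le N$ sets to test.

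*The output respects $\sim$.* On the set $\{(z,t):z\sim t\}$, consider the functions $(\alpha_i(z),\alpha_i(t))$. A split $(\alpha_I,\alpha_{I^c})$ respects $\sim$ exactly when $I$ is a cut of these functions. By Lemma 1, the output blocks are cuts, and $\sim$ is the product of its projections onto them.

*The rows are nearly products.* The output partition is reached in fewer than $k\le\log_2N$ steps, each dividing one block by an accepted set. Marginalization does not increase $\ell_1$ distance. Each step therefore changes the product of a true row's block marginals by at most $6N\zeta$. The total error is at most $6N\zeta\log_2N$.

*Every factorization that respects $\sim$ is a grouping of the output.* Each of its variables, taken against the rest, defines a valid split. By Lemma 7, the variable is equivalent to $\alpha_I$ for an accepted $I$. These sets are disjoint, since two freely varying variables cannot both determine a nonconstant coordinate. They cover all indices, since the variables together determine the state. Each is a union of output blocks.

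If all accepted splits have defect zero, the output is itself a factorization and is therefore the finest. This is the case when $\zeta=0$, and under the last hypothesis of Theorem 3(a). Rationality is needed only for the running time, so the existence claim holds for real tables too. ∎

**Proof of Theorem 3(b).** Thresholding at $p_0/2$ identifies the support of each row. On the support, compute rational estimates of the log-probabilities with error at most $\Delta/16$. Each quantity in (5) is then known to within $\Delta/4$, so we know exactly which ones vanish.

For each row, use linear programming to find a vector $\ell_j$ within $\Delta/16$ of these estimates that satisfies all the vanishing relations exactly. The true log-probabilities are feasible, and every solution is within $\Delta/8$ of them.

Use these vectors in the construction of Lemma 6. Its linear program remains feasible and its bound $B$ still holds. The costs are now exactly additive in every valid split, so Lemma 7 applies.

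Finally, a row is a product in a split exactly when its support is a rectangle and (5) vanishes on all quadruples $(s,t,s\diamond t,t\diamond s)$ in its support. We can therefore accept exactly the valid splits in step 5, and the preceding proof gives $\alpha^*$. ∎

## Appendix D: Proofs of Theorem 4 and Proposition 1

**Proof of Theorem 4.** A proposed factorization can be checked in polynomial time. For hardness we use 3-Partition, which is NP-complete with unary input (Garey & Johnson, 1979). An instance consists of $3m$ integers $n_i\in(T/4,T/2)$ with total $mT$. It asks whether they can be divided into $m$ groups of sum $T$.

Choose a prime $Q\in(m,2m]$, put $L=4Q$, and choose a prime $P\in(2LT,4LT]$. Create the following disjoint blocks of states:

- one block of size $Ln_i$ for each $i$;
- $m$ blocks of size $P-LT$;
- $Q-m$ blocks of size $P$.

There are $PQ$ states, and every block has more than $Q$ states. No two blocks of the last two kinds fit together in a bin of size $P$. Hence the blocks fit into $Q$ such bins exactly when the instance is solvable.

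Fix a block $R$ of size $P$. For each other block $X$, choose $z_X,z'_X\in X$ and $r_X,r'_X\in R$, with all chosen states distinct. This is possible because there are fewer than $4Q$ other blocks and $P>8Q$. Define the rows by normalizing the following weights.

- State $z_X$ puts weights $4,2,2,1$ on $z_X,z'_X,r_X,r'_X$.
- State $r_X$ puts weights $4,2,2,1$ on $r_X,r'_X,z_X,z'_X$.
- Every other state is *ordinary*. It puts weight 2 on itself and weight 1 on each other state of its block.

Each state is the unique most likely outcome of its row. The ordinary states of a block are mutual neighbours, and $z'_X\sim z_X\sim r_X\sim r'_X$. The slip relation is therefore connected.

A nontrivial factorization arranges the states in a $Q\times P$ grid. Each block is the support of an ordinary row, so it is a rectangle. If both its sides had length at least two, that row would contain a $2\times2$ array with weights $2,1,1,1$, which is not a product. Each block thus lies in one line of the grid. Having more than $Q$ states, it lies in a line of length $P$. This gives a packing.

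Conversely, given a packing, place each bin on one line. Put $z_X$ and $z'_X$ in the columns of $r_X$ and $r'_X$, and fill the remaining positions of each line arbitrarily. Ordinary rows are supported on one line and are products. All other rows have the rank-one weight array $\left(\begin{smallmatrix}4&2\\2&1\end{smallmatrix}\right)$. The grid is a factorization. ∎

**Proof of Proposition 1.** For almost every choice of tables, all rows of the given action are positive. Choose a reference value $0$ for each variable and consider the matrix

$$
\Lambda\big(y,(i,v)\big)=\log\frac{p_i(v\mid y)}{p_i(0\mid y)},\qquad v\ne0 .
$$

The choice $p_i(v\mid y)\propto\exp(\mathbf 1[v=y_i])$ is allowed by the parent sets. For this choice, suppose that $\Lambda w=0$. Comparing $y=0$ with the state whose only nonzero entry is $y_i=v$ gives $w_{iv}+\sum_{v'\ne0}w_{iv'}=0$. These equations force $w=0$.

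Some maximal minor of $\Lambda$ is therefore a nonzero analytic function on the connected set of positive tables. It follows that $\Lambda$ has full column rank almost everywhere. In that case, the log-rows and the constants span every indicator $t\mapsto\mathbf 1[t_i=v]$. A positive multiple of $t\mapsto\sum_i\mathbf 1[t_i=z_i]$ then establishes (2).

Now take any split of defect zero. Each indicator is a function of $\sigma_1$ plus a function of $\sigma_2$. If both were nonconstant, their sum would take at least three values. Each indicator thus depends on one side.

Indicators of different values of the same variable have disjoint supports, so they depend on the same side. Every generating variable is therefore a function of one side. By the hybrid argument in the proof of Theorem 1, the split is a grouping of the generating variables. Applying this to each variable of an arbitrary factorization shows that the generating factorization is the finest. ∎
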